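# The Price of Synthetic-Powered Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can stabilize label-conditional conformal prediction, but inaccurate synthetic data can make it worse. We determine how small this harm can be. Consider $K$ classes with $m$ real calibration points each, and measure error by the mean squared deviation of class-wise coverage from its target. Require a fixed fractional gain over split conformal prediction when the synthetic quantiles are correct. Synthetic-powered predictive inference (SPI) then increases the worst-case error by a constant factor. We prove that this is unavoidable for $K\le2$. For $K\ge3$ and every gain below a sharp threshold, which is at least $1-2/K$, the least possible relative increase is $(\Theta(1)/m)^{K/2}$. For fixed $m$, we also find the exact exponential rate in $K$. It is attained with the same coverage guardrail as SPI and asymptotically all of its gain.

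## 1 Introduction

### 1.1 Background and motivation

Label-conditional conformal prediction calibrates one threshold per class. With few examples per class, the realized coverage fluctuates widely [3]. Bashari et al. [1] introduced SPI to reduce these fluctuations using synthetic data. Their method, and its successor GESPI [2], come with a *guardrail*: coverage bounds that hold however poor the synthetic data are.

A guardrail limits the damage, but the damage can still be as large as the fluctuations one hoped to remove. Section 4 gives an example in which SPI doubles the mean squared coverage error. This suggests the question studied here: *If a procedure benefits from accurate synthetic data, how much must it lose when they are inaccurate?* Earlier work is discussed in Appendix A.

### 1.2 Preview of the results and key contributions

The answer depends on the number of classes, even though we assume no relation between their distributions.

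Our first theorem gives matching bounds for all $m$ and $K$. Every threshold procedure with a fixed gain suffers relative harm at least $(c/m)^{K/2}$, even with unlimited synthetic data. With one or two classes, the harm is at least a constant. With three or more, a procedure that couples the classes achieves harm $(C/m)^{K/2}$, up to a critical gain that we identify.

Our second theorem concerns many classes with few examples each. Under any nontrivial SPI guardrail, the least harm is $\exp\{-KI+o(K)\}$, where $I$ is a minimum Kullback–Leibler divergence. The constant harm of SPI can therefore be made exponentially small, but never zero.

## 2 Problem setup

Fix a rational $\alpha\in(0,1)$ and put $\tau=1-\alpha$. We consider sample sizes $m\ge2$ for which $k=\tau(m+1)$ is an integer, so that the conformal baseline loses nothing to rounding.

For each class $y\in[K]$, we observe $m$ i.i.d. real nonconformity scores with continuous distribution function $F_y$, independently across classes. Their order statistics are $S_{y,(j)}$, with $S_{y,(0)}=-\infty$ and $S_{y,(m+1)}=\infty$. The synthetic score distribution $Q_y$ is known, and $q_y$ denotes its $\tau$-quantile. Remark 3.4 treats finite synthetic samples.

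A *procedure* is any measurable, possibly randomized, choice of thresholds $t_y\in[-\infty,\infty]$ from all this information. Its prediction set includes label $y$ when the score of that label is at most $t_y$. The realized coverage of class $y$ is $F_y(t_y)$.

Split conformal prediction uses $t_y=S_{y,(k)}$. Its realized coverage is $\mathrm{Beta}(k,m+1-k)$, with mean $\tau$ and variance $R_0=\tau\alpha/(m+2)$. Define the normalized loss and the relative excess risk by
$$
L=\frac1{KR_0}\sum_{y=1}^K(F_y(t_y)-\tau)^2,\qquad \Delta(F)=\mathbb E_F L-1 .
$$
Call $F=(F_y)$ *aligned* if $F_y(q_y)=\tau$ for all $y$, that is, if calibrating on synthetic data alone is correct. The *gain* of a procedure is $\inf_{F\text{ aligned}}\{-\Delta(F)\}$. Its *harm* is $\sup_F\Delta(F)$. We study
$$
H(m,K,g)=\inf\{\text{harm}:\text{gain}\ge g\},\qquad 0<g<1 .
$$

### 2.1 Background: SPI and its guardrail

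Let $W=(k^-,k^+)$ be a window of ranks with $0\le k^-\le k\le k^+\le m+1$. By the simplified formula in [1, Section 3.2], SPI with unlimited synthetic data has the form
$$
t_y=\max\{\min\{q_y,S_{y,(k^+)}\},S_{y,(k^-)}\}. \tag{1}
$$
A procedure *respects* $W$ if $S_{y,(k^-)}\le t_y\le S_{y,(k^+)}$ for all $y$. Every such procedure has the label-conditional guardrail of SPI:
$$
\frac{k^-}{m+1}\le\mathbb E F_y(t_y)\le\frac{k^+}{m+1}\qquad\text{for all }F\text{ and }y. \tag{2}
$$
SPI has the same risk at every aligned $F$. Its gain $G_W$ is positive if $k^-<k^+$. No procedure respecting $W$ has a larger gain, because at aligned $F$ the rule (1) selects the available coverage closest to $\tau$.

## 3 Methodology

### 3.1 Calibrating the classes jointly

Our constructions have three steps.

**Step 1. Measure disagreement in ranks.** Let $Z_y$ count the real scores of class $y$ below $q_y$. Sort these $m$ scores together with $q_y$ and $\pm\infty$. In this merged list, $q_y$ lies $x_y$ places above $S_{y,(k)}$, where
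$$
x_y=Z_y-k+\mathbf 1\{Z_y\ge k\}.
$$
A *count rule* chooses integer shifts $s_y$ as a randomized function of $Z=(Z_1,\dots,Z_K)$. It outputs the entry $s_y$ places above $S_{y,(k)}$. Its excess risk depends only on the numbers $p_y=F_y(q_y)$, so we write it as $\Delta(p)$.

**Step 2. Use the synthetic quantiles when the classes jointly support them.** For large $K$, test alignment once using all the counts. Run SPI if the test accepts, and split conformal prediction otherwise. For fixed $K$, use shifts derived from a minimax estimator of a normal mean.

**Step 3. Cancel the remaining harm.** With a small probability, replace Step 2 by a correction rule that lowers the risk wherever Step 2 can raise it appreciably. For fixed $K$, put $v=(m+1)\tau\alpha$. The correction randomly rounds the vector
$$
\sigma(x)=x\,h(r),\qquad r=\sqrt{v+|x|^2},\qquad
h(r)=\frac{\varepsilon v}{r^2}\Big(1+\frac r{R\sqrt v}\Big)^{2-K}e^{\Lambda r/v}, \tag{3}
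$$
with constants $\varepsilon,R,\Lambda$ chosen in Appendix C. Intuitively, it spreads the harm over the whole parameter space, whose volume in standard-error units is of order $m^{K/2}$. For large $K$, we combine corrections so that their risks telescope.

### 3.2 Simplifying the class of procedures

Nothing is lost by using only the counts.

**Proposition 3.1.** *For every procedure there is a count rule with at least the same gain and at most the same harm. If the procedure respects $W$, so does the count rule.*

All proofs are in Appendix C.

### 3.3 Theoretical guarantees

For $X\sim N(\theta,\mathrm{Id}_K)$, define
$$
g_K=\sup\Big\{1-\tfrac1K\mathbb E_0|\delta(X)|^2:\ \mathbb E_\theta|\delta(X)-\theta|^2\le K\text{ for all }\theta\Big\}.
$$
The estimator $X$ is admissible for $K\le2$ [4], so $g_1=g_2=0$. For $K\ge3$, the James–Stein estimator has risk at most $K$ everywhere and risk $2$ at the origin [5]. Hence $g_K\ge1-2/K$.

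**Theorem 3.2 (The price of a gain).** *There are constants $c,C>0$, depending only on $\alpha$ and $g$, such that the following hold for all $m$ and $K$.*

*(a) $H(m,K,g)\ge(c/m)^{K/2}$.*

*(b) If $g<g_K$, then $H(m,K,g)\le(C/m)^{K/2}$. This bound is achieved by a count rule with $|s_y|\le C\sqrt m$.*

*(c) If $g>g_K$, then $c\le H(m,K,g)\le C$.*

SPI treats the classes separately, so its gain and harm do not depend on $K$. By (c) with $K=1$, every tuning of SPI with gain at least $g$ has harm at least $c$. The same applies to class-wise GESPI. In contrast, three classes already allow the error at aligned distributions to be reduced by 30% at a worst-case relative cost of order $m^{-3/2}$. The rule in (b) also has a guardrail of width $O(m^{-1/2})$ for every class.

We next fix $m$ and the guardrail. Let $H_W(m,K,g)$ be the least harm among procedures that respect $W$ and have gain at least $g$. The choice $W=(0,m+1)$ imposes no restriction.

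Let $\mathcal B_W$ be the set of priors $\pi$ for $p\in[0,1]$ under which split conformal prediction is Bayes among one-class count rules respecting $W$. This set is defined by finitely many linear inequalities in the first $m+2$ moments of $\pi$. Put
$$
M_\pi=\int\mathrm{Bin}(m,p)\,d\pi(p),\qquad
I_W=\min_{\pi\in\mathcal B_W}\mathrm{KL}\big(\mathrm{Bin}(m,\tau)\,\|\,M_\pi\big). \tag{4}
$$

**Theorem 3.3 (Exact exponent under the SPI guardrail).** *Fix $m$ and $W$ with $k^-<k^+$. Then $0<I_W<\infty$, and for every $0<g<G_W$,*
$$
\lim_{K\to\infty}-\frac1K\log H_W(m,K,g)=I_W .
$$
*If $k^-<k<k^+$, then $|I_W-\frac12\log m|$ is bounded by a constant depending only on $\alpha$.*

The exponent does not depend on $g$. Keeping 99% of the gain of SPI costs the same, on this scale, as keeping 1%.

**Remark 3.4.** A finite synthetic sample can be simulated from $Q_y$, so the lower bounds cover procedures that use one. Our harm bounds are uniform in $p$. They therefore remain valid when $q_y$ is an empirical synthetic quantile independent of the real data. If these quantiles are consistent, the gain converges to its stated value as the synthetic sample grows.

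## 4 Examples

**The harm of SPI.** Several experiments in [1] use $m=15$ and $W=(13,15)$. Take the central level $\tau=14/16$, for which $R_0=28/4352$. If the synthetic quantiles lie below the real supports, SPI outputs $S_{y,(13)}$. Its mean squared coverage error is then $56/4352$, twice the baseline, for every $K$. Theorem 3.3 makes this increase exponentially small in $K$ without changing (2).

**An exponent in closed form.** Let $\mathrm{Ent}$ denote Shannon entropy in nats.

**Proposition 4.1.** *If $\alpha=1/2$ and $k^-<k<k^+$, then $I_W=\log(m+1)-\mathrm{Ent}(\mathrm{Bin}(m,1/2))$.*

For $m=15$ this equals approximately $0.693$.

## 5 Discussion

In mean squared coverage error, almost all of the price paid by SPI comes from treating the classes separately. The results above identify the part that cannot be removed.

There are several limitations. The harm is averaged over classes, while an individual class is protected only by (2). The constructions are randomized, their constants are not optimized, and we have not tested them numerically. The boundary case $g=g_K$ is not settled. Finally, we require the gain whenever the synthetic quantiles are correct, as SPI provides. If it is required only when $F_y=Q_y$, our upper bounds still hold, but we do not claim the lower bounds.

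## Appendix A. Related work

The closest works are [1, 2]. The latter shows that some relaxation of the worst-case error level is necessary to benefit from synthetic data. Chen and Li [6] study synthetic labels for feature-conditional coverage. Huang and Wang [7] calibrate synthetic augmentation using historical tasks from a common population. Information is shared across groups by clustering in [3], and by James–Stein shrinkage inside the score in [8]. To our knowledge, none of these determines the least worst-case increase in coverage error.

Minimizing maximum risk subject to doing well at a point goes back to [9, 10]. The rule (1) resembles limited translation [11], and coupling unrelated problems is the idea of [4, 12]. Gutmann [13] proved that Stein's paradox cannot occur on finite sample spaces. Our theorems quantify that obstruction for calibration. Optimal equivariant estimation of a single quantile is treated in [14].

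Several proof ideas are borrowed. Reduction to order-based rules by Ramsey's theorem appears in [15]. Our lower bounds use Bayes-risk comparisons in the manner of Blyth [16]. The analysis of (3) follows Stein's integration-by-parts method, whose discrete forms include [17]. The likelihood ratio in Section C.5 comes from a reverse information projection, as in [18].

## Appendix B. Technical background

Unnumbered constants $c,C$ may change between occurrences. They may depend on $\alpha$, $g$ and quantities explicitly held fixed. Write $b_z(p)$ and $B_w(p)$ for the mass functions of $\mathrm{Bin}(m,p)$ and $\mathrm{Bin}(m+2,p)$.

### B.1 The risk of a count rule

Consider one class, with merged list $-\infty=T_0<\dots<T_{m+2}=\infty$. Given $Z=z$, we have $q=T_{z+1}$. The values of $F$ at the scores below and above $q$ are uniform samples from $[0,p]$ and $[p,1]$. Thus, for $0\le j\le z+1$,
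$$
\mathbb E[F(T_j)\mid z]=\frac{pj}{z+1},\qquad
\mathbb E[F(T_j)^2\mid z]=\frac{p^2j(j+1)}{(z+1)(z+2)}. \tag{5}
$$
*Reflection* means negating the scores. It replaces $(z,p,k,\tau)$ by $(m-z,1-p,m+1-k,\alpha)$.

For the threshold $t$ given by shift $s$, define the polynomial
$$
d_{z,s}(p)=R_0^{-1}\,\mathbb E\big[\{(F(t)-\tau)^2-(F(S_{(k)})-\tau)^2\}\mathbf 1\{Z=z\}\big].
$$
Every count rule satisfies
$$
K\Delta(p)=\sum_{y}\sum_{z\in\{0,\dots,m\}^K}\sum_s\mathbb P(s_y=s\mid z)\,d_{z_y,s}(p_y)\prod_{j\ne y}b_{z_j}(p_j). \tag{6}
$$
Also, $\pi\in\mathcal B_W$ exactly when $\int d_{z,s}\,d\pi\ge0$ for every pair $(z,s)$ allowed by $W$.

**Lemma B.1.** *For $z\ge k$ and $0\le s\le z+1-k$,*
$$
v\,d_{z,s}=2\tau s(m+1-z)(B_{z+2}-B_{z+1})+s(s+1-4\tau)B_{z+2}. \tag{7}
$$
*Let $x=z-k+\mathbf 1\{z\ge k\}$ and $a(x)=v-\tau(x-1)_+-\alpha(-x-1)_+$. For every $z$ and every integer $s$ between $0$ and $x$,*
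$$
v\,d_{z,s}\le2s\,a(x)(B_{k+x+1}-B_{k+x})+(s^2+|s|)(B_{k+x}+B_{k+x+1}). \tag{8}
$$

*Proof.* Apply (5) with $j=k+s$ and $j=k$. Use $v=(m+1)(m+2)R_0$ and
$$
\frac{p^2b_z}{(z+1)(z+2)}=\frac{B_{z+2}}{(m+1)(m+2)},\qquad
\frac{p\,b_z}{z+1}=\frac{(z+2)B_{z+2}+(m+1-z)B_{z+1}}{(m+1)(m+2)}. \tag{9}
$$
Substituting $k=\tau(m+1)$ gives (7), and hence (8) for $z\ge k$. Reflection gives the other case. ∎

**Lemma B.2.** *Let $\pi_0=\mathrm{Beta}(\tau,\alpha)$ and $M_0=M_{\pi_0}$. Then $M_0(z)\ge c/m$. For every $s\ne0$,*
$$
\int d_{z,s}\,d\pi_0>\frac cv\,(s^2-5)_+\,M_0(z).
$$

*Proof.* The density of $\pi_0$ is bounded below and $\int_0^1b_z=1/(m+1)$. This proves the first claim.

The posterior is $\mathrm{Beta}(z+\tau,m-z+\alpha)$. Consider a gap of the merged list with $j$ real scores below it. If the gap is below $q$, then by (5), crossing it upward changes the normalized posterior risk by
$$
\frac2v\cdot\frac{z+\tau}{z+1}\Big(j-k+\alpha\,\frac{z+1-j}{z+2}\Big).
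$$
By reflection, on either side of $q$ the change has the form $(2\omega/v)(j-k+\eta)$, where $\omega\ge\min(\tau,\alpha)$ and $0<\eta<1$.

Consequently, the $i$-th step away from $S_{(k)}$ in either direction costs more than $2\min(\tau,\alpha)(i-2)_+/v$. Finally, $4\sum_{i=1}^{|s|}(i-2)_+\ge(s^2-5)_+$. ∎

### B.2 Gaussian approximation

Put
$$
\theta_y=\frac{p_y-\tau}{\sqrt{R_0}},\qquad X_y=\frac{x_y}{\sqrt v},\qquad U_y=\frac{Z_y-mp_y}{\sqrt v},\qquad e_y=\frac{F_y(t_y)-\tau}{\sqrt{R_0}}.
$$
We use three elementary facts.

**(G1)** We have $|X_y-\kappa_m\theta_y-U_y|\le v^{-1/2}$, where $\kappa_m=m/\sqrt{(m+1)(m+2)}\in[1/2,1]$. The $U_y$ are independent, centered and uniformly sub-Gaussian. Moreover, $|\mathbb EU_y^2-1|\le Cm^{-1/2}(1+\theta_y^2)$.

**(G2)** The variable $R_0^{-1/2}\{F_y(S_{y,(j)})-j/(m+1)\}$ is sub-Gaussian, uniformly in $m,j,F$. This follows from Hoeffding's inequality for binomial counts. Hence $e_y$ has uniformly bounded moments when $|s_y|\le A\sqrt v$ for a fixed $A$.

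**(G3)** If $m\to\infty$ with $\theta$ bounded and $|s_y|\le A\sqrt v$, then
$$
e_y=\theta_y-X_y+s_y/\sqrt v+o_P(1).
$$
Indeed, $F_y(t_y)-p_y$ is a signed sum of $n=|s_y-x_y|=O_P(\sqrt m)$ uniform spacings on one side of $q_y$. Given $Z$ and $s$, the unsigned sum has mean $(1+o_P(1))n/m$ and variance $O_P(n/m^2)$.

### B.3 Two cited results

*Product Ramsey theorem* [19]. Fix subset sizes $r_1,\dots,r_J$, a number of colors, and $n$. For large enough $N$, every coloring of $\prod_j\binom{[N]}{r_j}$ is constant on $\prod_j\binom{A_j}{r_j}$ for some sets $A_j$ of size $n$. Iteration handles finitely many colorings simultaneously.

*Loomis–Whitney inequality for product measures* [20]. Split the coordinates of a finite product probability space into $n\ge2$ blocks. Let $A_j$ consist of the points that agree with some point of $A$ outside block $j$. Then $\mathbb P(A)^{n-1}\le\prod_j\mathbb P(A_j)$.

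## Appendix C. Mathematical proofs

### C.1 Proof of Proposition 3.1

On each side of each $q_y$, take a large finite family of disjoint unit intervals, called cells. A *configuration* consists of $m$ distinct cells for each class and one additional marked cell for one class $y$. Its *pattern* records the counts $z$, the class $y$, and the gap $j\in\{0,\dots,m+1\}$ of the merged list that contains the marked cell.

Draw a uniform point from each chosen cell. Give the unmarked points to the procedure, in uniformly random order within each class. Let $\psi$ be the probability that the marked point is at most $t_y$.

Configurations with a given pattern correspond to tuples of subsets, of prescribed sizes, of the $2K$ families. Color them by $\lfloor n\psi\rfloor$. By Ramsey's theorem, we can retain $n$ cells in each family so that $\psi$ varies by at most $1/n$ within each pattern. Along a subsequence $n\to\infty$, these values converge to limits $\psi_y(j\mid z)$.

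The limits are nonincreasing in $j$. To see this, fix unmarked cells that leave a free cell in every gap, and move the mark. We can therefore define a count rule by
$$
\mathbb P(t_y\ge T_{y,j+1}\mid Z=z)=\psi_y(j\mid z).
$$
If the procedure respects $W$, the limits equal one below the window and zero above it. The count rule then respects $W$ too.

Given $p$, let $F_y^{n,p}$ spread mass $p_y$ uniformly over the retained cells below $q_y$, and mass $1-p_y$ over those above. For two fresh scores $S,S'$ of class $y$,
$$
\mathbb E(F_y(t_y)-\tau)^2=\mathbb P\{\max(S,S')\le t_y\}-2\tau\,\mathbb P\{S\le t_y\}+\tau^2 .
$$
With probability $1-O(1/n)$, all scores occupy distinct cells. Given those cells, both probabilities are values of $\psi$. Thus the excess risk of the procedure at $F^{n,p}$ converges to that of the count rule at $p$. Since $F^{n,p}$ is aligned when $p=(\tau,\dots,\tau)$, both claims follow. ∎

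### C.2 Proof of Theorem 3.2(a)

Take a count rule with gain at least $g$ and harm $H$. Let $n(z)=K^{-1}\sum_y\mathbb E[(s_y^2-5)_+\mid z]$. Integrating (6) against $\pi_0^{\otimes K}$ and applying Lemma B.2 gives
$$
H\ge\frac cv\Big(\frac cm\Big)^K\sum_zn(z). \tag{10}
$$

Now take $p=(\tau,\dots,\tau)$ and define
$$
D=\frac1{KR_0}\sum_y\mathbb E\{F_y(t_y)-F_y(S_{y,(k)})\}^2 .
$$
The triangle inequality gives $\sqrt D\ge1-\sqrt{1-g}\ge g/2$.

A shift $s$ crosses $|s|$ spacings. Given the count $z$, each has second moment $2\tau^2/\{(z+1)(z+2)\}$ or $2\alpha^2/\{(m-z+1)(m-z+2)\}$. By (9) and its reflection, multiplying either by $b_z/R_0$ gives at most $2(B_z+B_{z+2})/v$.

All the binomial masses at $\tau$ are at most $C/\sqrt m$. Minkowski's inequality and $s^2\le5+(s^2-5)_+$ therefore give
$$
\frac{g^2}4\le D\le\frac{20}v+\frac4v\Big(\frac C{\sqrt m}\Big)^K\sum_zn(z).
$$
Together with (10), this proves (a) when $v\ge160/g^2$.

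For the finitely many remaining $m$, let $\nu(z)=K^{-1}\sum_y\mathbb P(s_y\ne0\mid z)$. Each squared coverage error is at most one, so
$$
\sum_z\nu(z)\prod_yb_{z_y}(\tau)\ge gR_0. \tag{11}
$$
The strict positivity in Lemma B.2 gives $H\ge c\sum_z\nu(z)\prod_yM_0(z_y)$. By (11), this is at least $c\,gR_0(\min_zM_0(z))^K$, which suffices. ∎

### C.3 Proof of Theorem 3.2(b)

We may assume $m\ge m_0(\alpha,g)$. For smaller $m$, take $t_y=q_y$, which has gain one and harm at most $1/R_0$, and enlarge $C$.

**Lemma C.1 (Correction rule).** *Fix $K\ge3$ and put $w_R(\theta)=(1+|\theta|)^{-2}(1+|\theta|/R)^{1-K}$. There is $c_0>0$ such that, for every $R\ge1$ and all large $m$, some count rule with $|s_y|\le\sqrt v+1$ satisfies*
$$
K\Delta(p)\le-c_0w_R(\theta)+C_Rm^{-K/2}\qquad\text{for all }p .
$$

*Proof.* Round each coordinate of (3) to an adjacent integer without bias. We will choose $\Lambda$ first and then $\varepsilon$, both independently of $R$ and $m$.

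Throughout the relevant range, $r\le Cv$. For small $\varepsilon$ we therefore have $h\le1$ and $|\sigma|\le\sqrt v$. Thus (8) applies. The rounding also gives $\mathbb E(s_y^2+|s_y|\mid Z)\le\sigma_y^2+2|\sigma_y|$.

Add two independent Bernoulli trials to each $Z_y$, obtaining $Z_y'\sim\mathrm{Bin}(m+2,p_y)$, and put $\xi_y=Z_y'-k$. The conditional law of $Z$ given $Z'$ does not depend on $p$.

Set $J_y(x)=a(x_y)\sigma_y(x)$. It vanishes when $x_y\in\{-k-1,\,0,\,m+2-k\}$. Insert (8) in (6), sum by parts in coordinate $y$, and condition on $Z'$ in the other coordinates. There are no boundary terms, and we obtain
$$
K\Delta(p)\le\mathbb E\Psi(\xi),\qquad\Psi=\sum_y\Psi_y .
$$
Here $\Psi_y(\xi)$ is an average of expressions
$$
\frac1v\Big[-2\{J_y(x)-J_y(x^-)\}+\sum_{x'\in\{x,x^-\}}\{\sigma_y(x')^2+2|\sigma_y(x')|\}\Big], \tag{12}
$$
where $x_y=\xi_y$, $|x_j-\xi_j|\le2$ for all $j$, and $x^-$ is $x$ with its $y$-th coordinate decreased by one.

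From now on, evaluate $r$ and $h$ at $\xi$, and put $\omega=(1+r/(R\sqrt v))^{-1}$.

*Case 1: $r\le v/\Lambda$.* For large $m$, differentiation of (3) shows that within distance $3\sqrt K$ of $\xi$,
$$
|\sigma|\le Crh,\qquad|\nabla\sigma|\le Ch,\qquad|\nabla^2\sigma|\le Ch/r .
$$
The constant does not depend on $\Lambda,\varepsilon,R$. The function $a$ is 1-Lipschitz with $a(0)=v$. Hence (12) gives
$$
\Psi\le-2\operatorname{div}\sigma+C_0h\Big(\frac1r+\frac rv+\frac{r^2h}v\Big).
$$
Let $\chi=K+rh'/h=(K-2)\omega+\Lambda r/v$, which is at most $K$. Then
$$
\operatorname{div}\sigma=h\,\frac{Kv+\chi|\xi|^2}{r^2}\ge h\chi\ge h\Big(\omega+\frac{\Lambda r}v\Big).
$$
Also $1/r\le2\omega/\sqrt v$ and $r^2h/v\le3\varepsilon\omega$. Taking $\Lambda=C_0$, then $\varepsilon$ small and $m$ large, yields $\Psi\le-h\omega$.

*Case 2: $r>v/\Lambda$.* Here $h\le C_Rm^{-K/2}$. Since $r\le Cv$, the same derivative bounds hold with constants depending on $\Lambda$, and (12) is at most $Ch$.

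In both cases, $\Psi\le-h\omega+C_Rm^{-K/2}$. Moreover, $h\omega\ge\varepsilon2^{1-K}w_R(\xi/\sqrt v)$. By Chebyshev's inequality, $|\xi|/\sqrt v\le C(1+|\theta|)$ with probability at least $1/2$. On that event, $w_R(\xi/\sqrt v)\ge c\,w_R(\theta)$, uniformly in $R\ge1$. ∎

In the next lemma only, $X=\theta+U$ with $U\sim N(0,\mathrm{Id}_K)$. The excess risk of the estimator $X-\gamma(X)$ is
$$
D_\gamma(\theta)=\mathbb E_\theta\{|\gamma(X)|^2-2U\cdot\gamma(X)\}.
$$

**Lemma C.2 (Localization).** *If $g<g_K$, there is $g'>g$ with the following property. For every $\epsilon>0$, some continuous compactly supported $\gamma$ satisfies $D_\gamma(0)<-g'K$ and $D_\gamma(\theta)\le\epsilon(1+|\theta|)^{-2}$ for all $\theta$.*

*Proof.* Choose $\gamma_0$, $\lambda\in(0,1)$ and $g'>g$ with $D_{\gamma_0}\le0$ and $\lambda D_{\gamma_0}(0)<-g'K$. The triangle inequality gives $\mathbb E_\theta|\gamma_0|^2\le4K$ for all $\theta$. By mixing over $\theta$, this bound also holds under $N(\theta,2\,\mathrm{Id}_K)$. Comparing densities gives
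$$
\sup_\theta\mathbb E_\theta(1+|U|)^4|\gamma_0|^2<\infty .
$$

Let $\eta(x)=(1-\delta\log(1+|x|))_+$ and $\gamma=\lambda\eta^2\gamma_0$. Put $\eta_0=\eta(\theta)$ and $f=|\eta(X)-\eta_0|$. Then $f\le\delta(1+|U|)^2/(1+|\theta|)$. Since $D_{\gamma_0}\le0$,
$$
D_\gamma\le D_\gamma-\lambda\eta_0^2D_{\gamma_0}
=\lambda\,\mathbb E_\theta\big[(\lambda\eta^4-\eta_0^2)|\gamma_0|^2-2(\eta^2-\eta_0^2)\,U\cdot\gamma_0\big].
$$
Using $\eta^4\le(\eta_0+f)^2$, $|\eta^2-\eta_0^2|\le2\eta_0f+f^2$ and Young's inequality,
$$
\lambda\eta^4\le\tfrac{1+\lambda}2\eta_0^2+Cf^2,\qquad
2|\eta^2-\eta_0^2||U||\gamma_0|\le\tfrac{1-\lambda}2\eta_0^2|\gamma_0|^2+Cf^2(|U|^2+|\gamma_0|^2).
$$
It follows that $D_\gamma(\theta)\le C\delta^2(1+|\theta|)^{-2}$. As $\delta\to0$, we also have $D_\gamma(0)\to D_{\lambda\gamma_0}(0)\le\lambda D_{\gamma_0}(0)$.

Fix a small $\delta$. Approximate $\gamma$ in $L^2(dx)$ by continuous functions supported in a fixed ball. This changes $D_\gamma(\theta)$ by $o(1)e^{-|\theta|^2/4}$, uniformly in $\theta$. ∎

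**Fixed $K$.** Choose $\zeta\in(0,1)$ with $(1-\zeta)g'>g$. Apply Lemma C.2 with $\epsilon=\zeta c_02^{-K}$. Let $\Delta_1$ be the excess risk of the rule that takes $s_y$ to be the nearest integer to $\sqrt v\,\gamma_y(X)$.

By the central limit theorem and (G1)–(G3), $K\Delta_1\to D_\gamma(\theta)$ uniformly for bounded $\theta$. By Cauchy–Schwarz, (G1) and (G2),
$$
K|\Delta_1|\le C\,\mathbb P\{\gamma(X)\ne0\}^{1/2}\le Ce^{-c|\theta|^2}.
$$
Choose $R\ge1$ so that the last expression is at most $\zeta c_0w_1(\theta)\le\zeta c_0w_R(\theta)$ for $|\theta|\ge R$. For $|\theta|\le R$, we have $D_\gamma\le\zeta c_0w_R/2$. Thus $K\Delta_1\le\zeta c_0w_R$ everywhere, for large $m$.

Use this rule with probability $1-\zeta$, and the rule of Lemma C.1 otherwise. The harm is at most $Cm^{-K/2}$, and the gain is at least $(1-\zeta)g'-o(1)$. This proves (b) for each fixed $K$.

**Uniformity for large $K$.** Choose $\zeta\in(0,1/200)$ with $(1-\zeta)(1-2\zeta)>g$. Let $L_S$ be the loss of SPI with $k^\pm=k\pm\lceil A\sqrt v\rceil$, and let $L_C$ be the loss of split conformal prediction. Put
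$$
L_0=\frac1{KR_0}\sum_y\operatorname{dist}\big(\tau,[F_y(S_{y,(k^-)}),F_y(S_{y,(k^+)})]\big)^2 .
$$
By (G2), $L_0$ and $L_C$ are averages of independent, uniformly sub-exponential variables. We can choose $A$ so that $\mathbb EL_0\le\zeta$.

Clipping is 1-Lipschitz, and the coverage of SPI lies between $p_y$ and $F_y(S_{y,(k)})$. Therefore
$$
\sqrt{L_S}\le|\theta|/\sqrt K+\sqrt{L_0},\qquad L_S-L_C\le|\theta|^2/K. \tag{13}
$$

Run SPI if $|X|^2\le5K/4$, and split conformal prediction otherwise. Now let $\Delta_1$ denote the excess risk of this rule. At $\theta=0$, the test rejects with probability at most $C/K$. Hence $\Delta_1\le-1+2\zeta$ there, for large $K$. For general $\theta$, there are two cases.

- Suppose $|\theta|^2\le K/2$. By (13), $L_S\le L_C$ whenever $L_0\le1/100$ and $L_C\ge2/3$. Bernstein's inequality gives $\Delta_1\le Ce^{-cK}$.
- Suppose $|\theta|^2>K/2$. For large $m$, acceptance implies $|\kappa_m\theta+U|^2\le1.3K$, whereas the mean of this variable is at least $0.99(K+|\theta|^2)$. So either $2\kappa_m\theta\cdot U$ or $|U|^2-\mathbb E|U|^2$ is at most $-|\theta|^2/6$. By Hoeffding's and Bernstein's inequalities, this has probability at most $Ce^{-c|\theta|^2}$.

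Combining these with (13), we obtain constants independent of $m$ and $K$ such that
$$
K\Delta_1\le C_1e^{-c_1(K+|\theta|^2)}. \tag{14}
$$

By (G1), $\mathbb E|X|^2\le C_2(K+|\theta|^2)$. Set $\lambda=c_1/(2C_2)$. Partition the classes into blocks of sizes $K_i\in\{3,4,5\}$. For block $i$, put $u_i=\exp(-\lambda|X^{(i)}|^2)$ and $V_i=\mathbb Eu_i$.

By (G1), $V_i\le Cw_1(\theta^{(i)})$, where $w_1$ is taken in dimension $K_i$. Lemma C.1 with $R=1$ therefore gives a rule for block $i$ whose summed excess risk is at most
$$
c_2(\delta_i-V_i),\qquad\delta_i=Cm^{-K_i/2}\le1 .
$$
Apply it with probability $\prod_{j<i}\delta_j\prod_{j>i}u_j$, and otherwise use zero shifts in that block. This probability depends only on other blocks. The resulting excess risk $\Delta_2$ telescopes:
$$
K\Delta_2\le c_2\sum_i(\delta_i-V_i)\prod_{j<i}\delta_j\prod_{j>i}V_j
=c_2\Big(\prod_i\delta_i-\prod_iV_i\Big).
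$$
Jensen's inequality gives $\prod_iV_i\ge e^{-c_1(K+|\theta|^2)/2}$.

Mix the two rules with weights $1-\zeta$ and $\zeta$. For $K\ge K_0(\alpha,g)$, the negative term absorbs (14). The harm is then at most $c_2\prod_i\delta_i\le(C/m)^{K/2}$. The gain is at least $(1-\zeta)(1-2\zeta)-c_2/K\ge g$. The fixed-$K$ argument covers the finitely many smaller $K$. ∎

### C.4 Proof of Theorem 3.2(c)

The upper bound follows from (G2), using SPI with $k^\pm=k\pm\lceil A\sqrt v\rceil$ for a large constant $A$, truncated to $[0,m+1]$.

Only finitely many $K$ satisfy $g>g_K$, so fix one. If the lower bound fails, then by (a) and Proposition 3.1 there are count rules with $m\to\infty$, gain at least $g$, and harm tending to zero.

At $\theta=0$, we have $\mathbb E|e|^2\le K$. Apply (G3) to the shifts clipped at $\pm\lfloor A\sqrt v\rfloor$. By monotonicity, $|s_y|>A\sqrt v$ implies $|e_y|\ge A-|X_y|-o_P(1)$. Hence $s/\sqrt v$ is tight. Along a subsequence, $(X,X-s/\sqrt v)$ converges in law to a pair $(X_\infty,D)$.

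The binomial likelihood ratio of $\theta$ to $0$ is $\exp(\theta\cdot X-|\theta|^2/2)+o_P(1)$. By Le Cam's third lemma, the pair also converges under each fixed $\theta$. In the limit, $X_\infty\sim N(\theta,\mathrm{Id}_K)$, and the conditional law of $D$ given $X_\infty$ is unchanged.

By (G3), $e$ converges in law to $\theta-D$. Fatou's lemma gives
$$
\mathbb E_\theta|D-\theta|^2\le K\quad\text{for all }\theta,\qquad\mathbb E_0|D|^2\le(1-g)K .
$$
By Jensen's inequality, the estimator $\mathbb E[D\mid X_\infty]$ satisfies the same bounds. Thus $g\le g_K$, a contradiction. ∎

### C.5 Proof of Theorem 3.3

Write $I=I_W$ and $b=\mathrm{Bin}(m,\tau)$. The set $\mathcal B_W$ is convex, weakly compact, and contains $\pi_0$. So (4) has a minimizer $\pi_*$, with $I<\infty$.

If $I=0$, the first two moments force $\pi_*$ to be the point mass at $\tau$. That prior is not in $\mathcal B_W$, because $G_W>0$. Hence $I>0$.

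**Lower bound on the harm.** Let $\pi=(1-\epsilon)\pi_*+\epsilon\pi_0$. By Lemma B.2, $\int d_{z,s}\,d\pi\ge c_\epsilon>0$ for every allowed pair with $s\ne0$.

By Proposition 3.1, it suffices to consider count rules respecting $W$. By (6), the harm of such a rule is at least $c_\epsilon\mathbb E_{M_\pi^{\otimes K}}\nu$, with $\nu$ as in (11).

Under $b^{\otimes K}$, the log likelihood ratio to $M_\pi^{\otimes K}$ is at most $K\{\mathrm{KL}(b\|M_\pi)+\epsilon\}$ with probability tending to one. Moreover, $\mathrm{KL}(b\|M_\pi)\le I-\log(1-\epsilon)$. Since $0\le\nu\le1$, (11) shows that the harm is at least
$$
c_\epsilon\,(gR_0-o(1))\exp[-K\{I-\log(1-\epsilon)+\epsilon\}].
$$

**A correction rule.** Put $u(z)=b(z)/M_{\pi_*}(z)$ and $V(p)=\sum_zu(z)b_z(p)$. Then $\mathbb E_b\log u=I$. Differentiating the objective in (4) along segments from $\pi_*$ gives $\int V\,d\pi\le1$ for all $\pi\in\mathcal B_W$.

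As $\pi$ ranges over all priors, the vectors $\big(\int V\,d\pi,(\int d_{z,s}\,d\pi)_{z,s}\big)$, indexed by allowed pairs with $s\neq0$, form a compact convex set. This set is disjoint from $[e^\epsilon,\infty)\times[0,\infty)\times\dots\times[0,\infty)$.

Strict separation gives nonnegative coefficients with $\lambda_0V+\sum\lambda_{z,s}d_{z,s}<\lambda_0e^\epsilon$ on $[0,1]$. Integration against $\pi_0$ shows that $\lambda_0>0$. After normalization,
$$
V(p)+\sum_{z,s}\lambda_{z,s}d_{z,s}(p)\le e^\epsilon\qquad\text{for all }p. \tag{15}
$$

Let $\vartheta=(1+\sum\lambda_{z,s})^{-1}$. For $0\le y\le K$, define
$$
\ell_y=\vartheta\,e^{-K(I-2\epsilon)+\epsilon y}\prod_{j>y}u(Z_j).
$$
If $\ell_y<\vartheta$, class $y$ uses each allowed shift $s\ne0$ with probability $e^{-\epsilon}\ell_y\lambda_{Z_y,s}$. In all remaining cases it uses shift zero.

Condition on the other classes. Then $\ell_y$ is fixed and $\ell_{y-1}=e^{-\epsilon}\ell_yu(Z_y)$. The normalized excess risk of class $y$ is at most
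$$
\min(\vartheta,\ell_y)-\mathbb E_{Z_y}\min(\vartheta,\ell_{y-1}).
$$
When $\ell_y<\vartheta$, this follows from (15). Otherwise the excess is zero and the expression is nonnegative. Taking expectations and summing over $y$ gives
$$
K\Delta_2(p)\le e^{-K(I-3\epsilon)}-\vartheta\,\mathbb P_p(A'),\qquad
A'=\Big\{\sum_y\log u(Z_y)\ge K(I-2\epsilon)\Big\}, \tag{16}
$$
where $\Delta_2$ is the excess risk of this rule.

**A preliminary test.** The statistic
$$
f(z)=\frac{z(z-1)}{m(m-1)}-\frac{2\tau z}m+\tau^2
$$
is unbiased for $(p-\tau)^2$. The one-class excess risk of SPI is a polynomial equal to $-G_W$ at $\tau$. We can therefore choose $\eta>0$ so that SPI has excess risk at most $-G_W/2$ whenever $\sum_y(p_y-\tau)^2\le2K\eta$.

Run SPI on the event
$$
A=\Big\{\sum_y\log u(Z_y)\ge K(I-\epsilon),\ \ \sum_yf(Z_y)\le K\eta\Big\},
$$
and split conformal prediction otherwise. By the law of large numbers, the gain tends to $G_W$. We claim that, for large $K$, the excess risk satisfies
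$$
K\Delta_1(p)\le\frac{\mathbb P_p(A')}{KR_0}\qquad\text{for all }p. \tag{17}
$$

Since $\log u$ is bounded, there is a fixed $n\ge2$ such that, for large $K$, changing $\lceil K/n\rceil$ coordinates of a point of $A$ leaves it in $A'$. The Loomis–Whitney inequality then gives $\mathbb P_p(A)\le\mathbb P_p(A)^{1/n}\,\mathbb P_p(A')$.

If $\mathbb P_p(A)\le K^{-2n}$, then (17) follows from $\Delta_1\le\mathbb P_p(A)/R_0$.

Otherwise, Hoeffding's inequality forces $\sum_y(p_y-\tau)^2\le2K\eta$ for large $K$. A second application shows that the loss of SPI is at least $G_W/4$ below the conformal loss, except with probability $e^{-cK}$. Therefore $\Delta_1\le-G_WK^{-2n}/4+Ce^{-cK}\le0$. This proves (17).

**Combining the rules.** Use the correction with probability $1/(KR_0\vartheta)$, and the preliminary-test rule otherwise. Both respect $W$. By (16) and (17), the harm is at most $e^{-K(I-3\epsilon)}$, and the gain tends to $G_W$. Letting $\epsilon\to0$ in the two bounds proves the limit.

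**Size of the exponent.** Now let $m$ vary, with $k^-<k<k^+$. We have $\mathrm{Ent}(b)=\frac12\log m+O(1)$. Using $\pi_0$ in (4) gives $I\le\frac12\log m+C$.

For $\pi\in\mathcal B_W$, put $\mu_w=\int B_w\,d\pi$. Formula (7) with $s=1$ gives
$$
\{\tau(n-1)+\alpha\}\mu_{w+1}\ge\tau n\,\mu_w,\qquad n=m+2-w,\quad k<w\le m+1. \tag{18}
$$
Downward induction on $w$ yields $1\ge\sum_{j\ge w}\mu_j\ge(1+n\tau/\alpha)\mu_w$. Reflection gives $1\ge(1+w\alpha/\tau)\mu_w$ for $w\le k$.

Since $b_z\le B_z+B_{z+1}+B_{z+2}$, it follows that $M_\pi(z)\le C/m$ whenever $|z-k|\le m\min(\tau,\alpha)/2$. This range has $b$-probability at least $1-Ce^{-cm}$. Hence
$$
\mathrm{KL}(b\|M_\pi)\ge\log m-\mathrm{Ent}(b)-C\ge\tfrac12\log m-C .\qquad∎
$$

### C.6 Proof of Proposition 4.1

Under the uniform prior, (5) shows that crossing upward a gap with $j$ real scores below it changes the posterior risk by a positive multiple of $j-k$ if the gap is below $q$. By reflection, the change is a positive multiple of $j-k+1$ if the gap is above $q$. Thus the uniform prior belongs to $\mathcal B_W$. Its count distribution is uniform, so the stated value is an upper bound for $I_W$.

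Conversely, take $\pi\in\mathcal B_W$. By (18) and reflection, $\mu_w$ is nonincreasing for $w\le k$ and nondecreasing for $w\ge k+1$.

Put $u(z)=(m+1)b_z(1/2)$ and $\tilde u(w)=\mathbb E[u(Z)\mid Z'=w]$, where $Z'$ adds two trials to $Z$. Adding one trial to $n$ trials replaces the successive differences of a sequence $u$ by
$$
\frac{w\{u(w)-u(w-1)\}+(n-w)\{u(w+1)-u(w)\}}{n+1}.
$$
This operation preserves symmetric unimodality, so $\tilde u$ is symmetric and unimodal. Integration against the uniform prior shows that its average is one. By symmetry, the same holds on each half of $\{0,\dots,m+2\}$.

Chebyshev's sum inequality on the two halves gives $\sum_zu(z)M_\pi(z)=\sum_w\tilde u(w)\mu_w\le1$. By Jensen's inequality,
$$
\mathrm{KL}(b\|M_\pi)-\{\log(m+1)-\mathrm{Ent}(b)\}
=-\mathbb E_b\log\{(m+1)M_\pi(Z)\}\ge-\log\sum_zu(z)M_\pi(z)\ge0 .\qquad∎
$$
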